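\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\sgn}{sgn}

\title{Estimation with Pairwise Observations:\\ Necessary and Sufficient Conditions on the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chan and M\'aty\'as (2024) estimate a regression slope by a weighted average of pairwise slopes, and derive its asymptotic properties for particular weights. This paper gives conditions on the weights that are both necessary and sufficient. For an i.i.d.\ continuous regressor and a non-decreasing integrable weight $\omega(|x_i-x_j|)$, subject to a mild regularity condition, the estimator is consistent if and only if $\omega(r)\Pb(|x_1-x_2|\le r)=o(r)$ as $r\downarrow0$. Root-$n$ consistency and root-$n$ normality are characterised for every monotone integrable weight and every distribution of the regressor. When the regressor has a bounded density, the boundary of normality is the weight $|x_i-x_j|^{1/4}$, and smaller powers have stable limits. The Euclidean distance weight, previously reported to be consistent on the basis of simulations, is shown to be inconsistent.

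\medskip
\noindent\textbf{Keywords:} Linear regression, pairwise slopes, consistency, $U$-statistics, stable laws.

\noindent\textbf{JEL:} C01, C13, C20
\end{abstract}

\section{Introduction}

This paper is about one question: which weights turn an average of pairwise slopes into a good estimator? Take the model
\begin{equation}\label{eq:model}
y_i=\beta_0+\beta_1x_i+u_i,\qquad i=1,\ldots,n,
\end{equation}
and write $\Delta x_{ij}=x_i-x_j$, with the same convention for $y$ and $u$. The full-pairwise version of the \emph{Estimation with Pairwise Observations} (EwPO) of Chan and M\'aty\'as (2024) is
\begin{equation}\label{eq:ewpo}
\hat\beta_1=\Big(\sum_{j<i}w_{ij}\Big)^{-1}\sum_{j<i}w_{ij}\frac{\Delta y_{ij}}{\Delta x_{ij}}.
\end{equation}
They show that it is consistent for $w_{ij}=|\Delta x_{ij}|$ and $w_{ij}=\Delta x_{ij}^2$. Their Proposition 3 gives a root-$n$ Gaussian limit for the first of these, under finite second moments. From simulations they also report consistency for the Euclidean weight $(\Delta x_{ij}^2+\Delta y_{ij}^2)^{1/2}$.

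We replace this list of cases by exact criteria, for i.i.d.\ data with disturbances independent of the regressor.
\begin{itemize}
\item Consistency, and every polynomial rate slower than $\sqrt n$, is decided by comparing the weight at distance $r$ with $\Pb(|\Delta x_{12}|\le r)$ (Propositions \ref{prop:cons} and \ref{prop:rate}). The regressor need not have a density.
\item Root-$n$ normality is equivalent to three conditions: a finite error variance, a tail condition on pairs, and a moment condition on triples (Proposition \ref{prop:normal}). Here the distribution of the regressor is arbitrary.
\item The limits are identified for the power weights that fail these criteria, and for the Euclidean weight (Propositions \ref{prop:stable} and \ref{prop:euclid}).
\end{itemize}
Table \ref{tab:summary} shows the outcome in the most familiar setting. Section \ref{sec:dep} extends the sufficient conditions to dependent and heteroskedastic data.

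\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
Weight & Rate & Limit \\ \hline
$|\Delta x|^\gamma$, $\gamma>1/4$ & $\sqrt n$ & normal \\
$|\Delta x|^{1/4}$ & $\sqrt n$ & normal plus independent $4/3$-stable \\
$|\Delta x|^\gamma$, $0<\gamma<1/4$ & $n^{2\gamma}$ & stable with index $1/(1-\gamma)$ \\
$1$ & inconsistent & Cauchy \\
$(\Delta x^2+\Delta y^2)^{1/2}$ & inconsistent & shifted Cauchy \\ \hline
\end{tabular}
\caption{EwPO when $x_i$ has a bounded density and $x_i$, $u_i$ have enough moments}
\label{tab:summary}
\end{table}

The weight $\Delta x_{ij}^2$ gives least squares. The weight $|\Delta x_{ij}|$ gives the rank instrument estimator of Durbin (1954), which is also the Gini regression coefficient of Olkin and Yitzhaki (1992). Weighted medians of the same slopes were studied by Scholz (1978). For a general weight, (\ref{eq:ewpo}) is a ratio of $U$-statistics, so sufficient conditions follow from the strong law of Hoeffding (1961) and the central limit theorem of Koroljuk and Borovskich (1994). Remarks \ref{rem:cons} and \ref{rem:normal} compare our results with these. We know of no earlier necessary conditions for this estimator with general weights.

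\section{Some Analytical Results}

\subsection{Notations and Definitions}

Except in Section \ref{sec:euclid}, $w_{ij}=w(x_i,x_j)$ for a symmetric measurable function $w\ge0$ with $w(x,x)=0$. Tied pairs are left out of (\ref{eq:ewpo}), and $\hat\beta_1=0$ if all weights vanish. By symmetry, sorting the data has no effect. Put $N=n(n-1)/2$ and
\[
\bar w_n=\frac1N\sum_{j<i}w_{ij},\qquad
a_{ij}=a(x_i,x_j)=\frac{w_{ij}}{\Delta x_{ij}},\qquad
A_i=\sum_{j=1}^na_{ij},\qquad V_n=\sum_{i=1}^nA_i^2,
\]
with $a_{ij}=0$ when $x_i=x_j$. Since $a_{ji}=-a_{ij}$, we have $\sum_iA_i=0$ and
\begin{equation}\label{eq:D}
D_n:=\bar w_n(\hat\beta_1-\beta_1)=\frac1N\sum_{j<i}a_{ij}\Delta u_{ij}=\frac1N\sum_{i=1}^nA_iu_i.
\end{equation}
Each result uses some of the following assumptions.

\begin{enumerate}[{Assumption} 1.]
\item The $x_i$ are i.i.d.\ with distribution function $F$. The $u_i$ are i.i.d.\ and not almost surely constant. The two sequences are independent.
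\item The weight is monotone: $w(x',x'')\le w(x,x''')$ whenever $x\le x'\le x''\le x'''$. Moreover, $\mu_w:=\iint w\,dF\,dF\in(0,\infty]$.
\item $F$ is continuous, and $w(x,x')=\omega(|x-x'|)$ for $x\ne x'$, where $\omega:(0,\infty)\to[0,\infty)$ is non-decreasing.
\item There is a $K_0$ such that $\omega(r)/r\le K_0\{1+\omega(t)/t\}$ for $0<t\le r\le1$.
\end{enumerate}

Assumption 2 says that widening a pair does not lower its weight. Continuity of $F$ is exactly what makes all pairwise slopes exist with probability one. Assumption 4 is needed only for necessity. It holds if $\omega(r)/r$ is bounded or non-increasing on $(0,1]$, and also if $\omega(0+)>0$. It therefore holds for every concave and every convex $\omega$.

When $\E|u_1|<\infty$ we absorb the mean into $\beta_0$, so that $\E u_1=0$. We write $\sigma_u^2=\E u_1^2\le\infty$. By the strong law for $U$-statistics, $\bar w_n\to\mu_w$ almost surely. \emph{If $\mu_w<\infty$, every limit statement about $D_n$ is therefore equivalent to the same statement about $\mu_w(\hat\beta_1-\beta_1)$.} Working with $D_n$ lets us cover $\mu_w=\infty$ as well.

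\subsection{Sums over Triples}

A pair of nearly equal regressor values can make $|a_{ij}|$ very large. The obstacle to a necessary condition is that $A_i$ has terms of both signs, so large terms might cancel. For monotone weights such cancellation cannot make $V_n$ small. Define the symmetric quantity
\[
p_{ijk}=a_{ij}a_{ik}+a_{ji}a_{jk}+a_{ki}a_{kj}.
\]

\begin{lemma}\label{lem:triple}
For any $x_1,\ldots,x_n$,
\begin{equation}\label{eq:V}
V_n=2\sum_{j<i}a_{ij}^2+2\sum_{k<j<i}p_{ijk}.
\end{equation}
If $x_1\neq x_3$ and $x_2$ lies weakly between them, then
\begin{equation}\label{eq:p}
p_{123}=\frac{|a_{12}|(w_{13}-w_{23})+|a_{23}|(w_{13}-w_{12})}{|\Delta x_{13}|}.
\end{equation}
Under Assumption 2, therefore, every $p_{ijk}\ge0$ and $V_n\ge\max_{i,j}a_{ij}^2$.
\end{lemma}

\begin{proof}
Expanding the squares gives (\ref{eq:V}). With $x_2$ in the middle,
\[
p_{123}=(|a_{12}|+|a_{23}|)|a_{13}|-|a_{12}||a_{23}|.
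\]
Multiply by $|\Delta x_{13}|=|\Delta x_{12}|+|\Delta x_{23}|$ and use $|a_{ij}||\Delta x_{ij}|=w_{ij}$ to get (\ref{eq:p}). If all three points coincide, $p_{123}=0$.
\end{proof}

The idea of symmetrising an odd kernel over triples is borrowed from harmonic analysis. It is due to Melnikov (1995) for the Cauchy kernel. Positivity for kernels corresponding to $\omega(r)=r^\gamma$, $0<\gamma<1$, is in Prat (2004), and Adams and Eiderman (2012, Lemma 3.3) treat a wider class. Equation (\ref{eq:p}) shows that on the line monotonicity of the weight is enough.

\subsection{Consistency}

Let $C(r)=\Pb(|\Delta x_{12}|\le r)$.

\begin{proposition}\label{prop:cons}
Let Assumptions 1 to 3 hold, with $\E|u_1|^q<\infty$ for some $q>1$. If
\begin{equation}\label{eq:crit}
\lim_{r\downarrow0}\frac{\omega(r)\,C(r)}{r}=0,
\end{equation}
then $\hat\beta_1\pto\beta_1$. If in addition Assumption 4 holds and $\mu_w<\infty$, then (\ref{eq:crit}) is also necessary for $\hat\beta_1\pto\beta_1$.
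\end{proposition}

\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{corollary}\label{cor:cons}
Let Assumptions 1 to 3 hold, with $\E|u_1|^q<\infty$ for some $q>1$.
\begin{enumerate}[(a)]
\item If $\omega(0+)>0$ and $\mu_w<\infty$, then $\hat\beta_1$ is inconsistent. In particular, the unweighted mean of the slopes is inconsistent for every continuous $F$.
\item If $\omega(0+)=0$ and $F$ has a square integrable density, then $\hat\beta_1$ is consistent.
\item A strictly positive $\omega$ satisfying Assumption 4 gives a consistent estimator for every continuous $F$ if and only if $\omega(r)=O(r)$ as $r\downarrow0$.
\end{enumerate}
\end{corollary}

\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{remark}\label{rem:cons}
The strong law for $U$-statistics requires $\E|a_{12}|<\infty$. For a square integrable density this forces $\int_0^1\omega(r)r^{-1}dr<\infty$, which excludes consistent weights such as $\omega(r)=1/\log(e+1/r)$. The sufficiency of (\ref{eq:crit}) also needs no moment of the regressor or of the weight. Part (c) singles out the choice $|\Delta x_{ij}|$: up to a constant, it is the most weight that close pairs can receive if nothing is known about $F$.
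\end{remark}

The same comparison determines the rate.

\begin{proposition}\label{prop:rate}
Let Assumptions 1 to 4 hold. Suppose that $\E|u_1|^q$ and $\E[|a_{12}|^q\one\{|\Delta x_{12}|>1\}]$ are finite for some $q\in(1,2]$, and let $0\le\kappa<1-1/q$. Then
\[
n^\kappa D_n=O_p(1)\quad\text{if and only if}\quad
\frac{\omega(r)\,C(r)^{1-\kappa/2}}{r}=O(1)\ \text{ as }r\downarrow0.
\]
The equivalence also holds with $o_p(1)$ and $o(1)$.
\end{proposition}

\begin{proof} See Appendix \ref{app}. \end{proof}

For example, suppose that $F$ has bounded support, $C(r)$ is of exact order $r^d$, and $\sigma_u^2<\infty$. Unbounded densities and singular distributions can give $d<1$. The weight $|\Delta x_{ij}|^\gamma$ is then consistent exactly when $\gamma>1-d$. The best rate exponent is $\kappa=2(\gamma+d-1)/d$, as long as this is below $1/2$.

\subsection{Asymptotic Normality}

We now drop Assumptions 3 and 4. The regressor may be discrete, continuous or mixed, and the weight need not be a function of the distance. Define two numbers in $[0,\infty]$,
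\[
\mu_p=\E p_{123},\qquad \ell=\limsup_{T\to\infty}T^{4/3}\,\Pb(|a_{12}|>T).
\]
If $\ell<\infty$, then $\E|a_{12}|<\infty$, and $g(x)=\int a(x,x')\,dF(x')$ exists for $F$-almost all $x$.

\begin{proposition}\label{prop:normal}
Let Assumptions 1 and 2 hold.
\begin{enumerate}[(a)]
\item $\sqrt nD_n=O_p(1)$ if and only if $\sigma_u^2<\infty$, $\mu_p<\infty$ and $\ell<\infty$.
\item $\sqrt nD_n$ converges in distribution to a normal law if and only if $\sigma_u^2<\infty$, $\mu_p<\infty$ and $\ell=0$. In that case $\mu_p=3\E g(x_1)^2>0$, $n^{-3}V_n\pto\mu_p/3$, and
\begin{equation}\label{eq:linear}
\sqrt nD_n=\frac2{\sqrt n}\sum_{i=1}^ng(x_i)u_i+o_p(1)\dto\mathcal N\Big(0,\frac43\sigma_u^2\mu_p\Big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof} See Appendix \ref{app}. \end{proof}

For $w_{ij}=|\Delta x_{ij}|$ and continuous $F$, we have $|a_{12}|=p_{123}=1$ almost surely. If $\E|x_1|<\infty$, the asymptotic variance of $\hat\beta_1$ is then $4\sigma_u^2/(3\mu_w^2)$. This agrees with Proposition 3 of Chan and M\'aty\'as (2024), because their functional $W(1)-2\int_0^1W$ is $\mathcal N(0,1/3)$.

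\begin{remark}\label{rem:normal}
A $U$-statistic of order two is root-$n$ normal if its projection is square integrable and its kernel has a moment of order $4/3$ (Koroljuk and Borovskich, 1994, Remark 4.2.4; see also Bentkus et al., 2009). The sufficiency argument for (b) is essentially this truncation argument. The contribution here is necessity, which fails for general kernels.

To see the failure, use a product kernel, in the manner of Gin\'e and Zinn (1992). Let $z_i$ be i.i.d.\ and symmetric, with $\Pb(|z_1|>T)=T^{-4/3}(\log T)^{-1/4}$ for large $T$. Then $\sum_iz_i=o_p(n^{3/4})$ and $\sum_iz_i^2=o_p(n^{3/2})$. Adding $z_iz_j$ to a kernel therefore does not change a root-$n$ limit, although $T^{4/3}\Pb(|z_1z_2|>T)\to\infty$. The large values of this kernel come in rare clusters. Equation (\ref{eq:p}) is what excludes such clusters for EwPO.
\end{remark}

\begin{corollary}\label{cor:quarter}
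Let Assumptions 1 to 3 hold and let $F$ have a bounded density. Suppose that $\sigma_u^2$, $\mu_w$ and $\E[a_{12}^2\one\{|\Delta x_{12}|>1\}]$ are finite. Then $\sqrt n(\hat\beta_1-\beta_1)$ is bounded in probability if and only if $\omega(r)=O(r^{1/4})$ as $r\downarrow0$. It is asymptotically normal if and only if $\omega(r)=o(r^{1/4})$.
\end{corollary}

\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{remark}
Neither $\mu_p<\infty$ nor $\ell=0$ implies the other. Equal weights and a continuous $F$ give $\mu_p=0$ and $\ell=\infty$. Next, let $x_i$ be zero with probability $1/2$ and uniform on $(0,1)$ otherwise, with weight $|\Delta x_{ij}|^\gamma$. Then $\ell=0$ for $\gamma>1/4$. However, the triple $(0,0,x)$ has $p_{123}=x^{2\gamma-2}$, so $\mu_p=\infty$ for $\gamma\le1/2$, while $\E a_{12}^2<\infty$ for $\gamma>1/2$. A single mass point thus moves the boundary of normality from $1/4$ to $1/2$.
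\end{remark}

\subsubsection{Confidence Intervals}

Let $\hat\sigma_u^2$ be the least squares residual variance in (\ref{eq:model}). It is consistent whenever $\sigma_u^2<\infty$, because the residual sum of squares falls short of $\sum_iu_i^2$ by a non-negative variable with mean at most $2\sigma_u^2$. Under the conditions of Proposition \ref{prop:normal}(b), Slutsky's theorem gives
\[
\frac{\sum_{j<i}w_{ij}}{\hat\sigma_u\sqrt{V_n}}\,(\hat\beta_1-\beta_1)\dto\mathcal N(0,1).
\]
This holds even if $\mu_w=\infty$, and it requires no resampling or simulated critical values.

\subsection{What about the Remaining Weights?}

In this subsection $F$ has a bounded density $f$. Put
\[
f_2=\int f(x)^2dx,\qquad k_\alpha=\int_0^\infty\{1-\cos(z^{-1/\alpha})\}\,dz,
\]
so that $k_1=\pi/2$. The limits below are produced by the few pairs at distance of order $n^{-2}$. The Poisson approximation for such pairs is due to Silverman and Brown (1978). Dabrowski et al.\ (2002) use point processes in this way to obtain stable limits of $U$-statistics, and we follow that approach.

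\subsubsection{Case 1: $w_{ij}=|\Delta x_{ij}|^\gamma$ with $0\le\gamma\le1/4$}

\begin{proposition}\label{prop:stable}
Let Assumption 1 hold, with a bounded density, $\sigma_u^2<\infty$ and $\mu_w<\infty$. Put $\alpha=1/(1-\gamma)$ and let $S$ have characteristic function $\exp(-f_2k_\alpha\E|\Delta u_{12}|^\alpha|t|^\alpha)$. Then
\[
n^{2\gamma}(\hat\beta_1-\beta_1)\dto
\begin{cases}
2S/\mu_w, & 0\le\gamma<1/4,\\
2(S+Z)/\mu_w, & \gamma=1/4,
\end{cases}
\]
where $Z\sim\mathcal N(0,\sigma_u^2\E g(x_1)^2)$ is independent of $S$.
\end{proposition}

\begin{proof} See Appendix \ref{app}. \end{proof}

\subsubsection{Case 2: $w_{ij}=(\Delta x_{ij}^2+\Delta y_{ij}^2)^{1/2}$}\label{sec:euclid}

This weight tends to $|\Delta u_{ij}|$ as $\Delta x_{ij}\to0$, so it fails to discount the close pairs. It also depends on the disturbances, which shifts the centre of the limit.

\begin{proposition}\label{prop:euclid}
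Let Assumption 1 hold, with a bounded density, $\E|x_1|<\infty$ and $\E u_1^4<\infty$. Put $w_\pm=\{\Delta x_{12}^2+(\beta_1\Delta x_{12}\pm\Delta u_{12})^2\}^{1/2}$. For the Euclidean weight,
\[
\hat\beta_1-\beta_1\dto\frac{2}{\E w_+}\left\{\beta_1\,\E\frac{\Delta u_{12}^2}{w_++w_-}+\pi f_2\sigma_u^2\,\mathcal C\right\},
\]
where $\mathcal C$ is standard Cauchy. In particular, $\hat\beta_1$ is inconsistent for every $\beta_1$.
\end{proposition}

\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{remark}
This corrects cases 1(e) and 1(f) in Section 2 of Chan and M\'aty\'as (2024). The effect is easy to miss in a simulation. For $x_i\sim U(-10,10)$, $\sigma_u=1$ and $\beta_1=0.5$, Jensen's inequality gives $\E w_+\ge\sqrt{1.25}\cdot20/3$, so the Cauchy scale is below $0.043$.
\end{remark}

\subsection{Loss Function}

The minimiser of $\sum_{j<i}\{w_{ij}(\Delta y_{ij}/\Delta x_{ij}-b)\}^2$ over $b$ is the estimator (\ref{eq:ewpo}) with weights $w_{ij}^2$. Propositions \ref{prop:cons} to \ref{prop:stable} therefore apply to it with $w^2$ in place of $w$. For instance, the condition for normality in Corollary \ref{cor:quarter} becomes $\omega(r)=o(r^{1/8})$.

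\section{Extension to Dependent Data}\label{sec:dep}

Lemma \ref{lem:triple} holds for every sample, so the expansion in (\ref{eq:linear}) does not require independence. Let $\mathbf x=(x_1,\ldots,x_n)'$ and $\mathbf u=(u_1,\ldots,u_n)'$.

\begin{proposition}\label{prop:dep}
Let $(x_i)$ be strictly stationary and ergodic with marginal $F$, and let Assumptions 2 and 3 hold. Suppose that
\begin{enumerate}[(i)]
\item $\E(\mathbf u\mid\mathbf x)=0$, and the largest eigenvalue of $\E(\mathbf u\mathbf u'\mid\mathbf x)$ is $O_p(1)$;
\item $\sup_{i\ne j}\Pb(|a_{ij}|>T)=o(T^{-4/3})$, and $\{p_{ijk}:k<j<i\}$ is uniformly integrable.
\end{enumerate}
Then $\sqrt nD_n=2n^{-1/2}\sum_{i=1}^ng(x_i)u_i+o_p(1)$.
\end{proposition}

\begin{proof} See Appendix \ref{app}. \end{proof}

For $w_{ij}=|\Delta x_{ij}|$, condition (ii) is automatic and $g=2F-1$. Any central limit theorem for $\{2F(x_i)-1\}u_i$ then transfers to the estimator. The limit involves the long-run variance of this product. Under heteroskedasticity or serial correlation it need not equal $\sigma_u^2/3$, the value implicit in Proposition 3 of Chan and M\'aty\'as (2024).

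\section{Conclusion}

For monotone weights, the conditional variance of the full-pairwise estimator is a sum of non-negative contributions from pairs and triples. This fact leads to exact criteria for consistency, for the rate, and for normality. With a bounded density and enough moments, a distance weight must vanish at zero to give consistency, and must vanish faster than $r^{1/4}$ to give root-$n$ normality. Equal weights and Euclidean weights give neither. The necessity results assume i.i.d.\ data, and the adjacent and multivariate versions of EwPO are not covered.

\appendix
\section{Mathematical Appendix}\label{app}

We use the following published results.
\begin{itemize}
\item \emph{Strong law} (Hoeffding, 1961). A $U$-statistic of i.i.d.\ variables with an integrable kernel converges almost surely to the mean of the kernel. By truncation, this extends to non-negative kernels with infinite mean.
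\item \emph{Moment inequality} (von Bahr and Esseen, 1965). For independent centred $\xi_i$ and $1\le q\le2$, $\E|\sum_i\xi_i|^q\le2\sum_i\E|\xi_i|^q$.
\item \emph{Poisson limit} (Silverman and Brown, 1978). Let $x_i$ be i.i.d.\ and let $H_n$ be symmetric sets with $N\Pb\{(x_1,x_2)\in H_n\}\to\lambda$ and $n^3\Pb\{(x_1,x_2),(x_1,x_3)\in H_n\}\to0$. Then the number of pairs $j<i$ with $(x_i,x_j)\in H_n$ is asymptotically Poisson with mean $\lambda$.
\item \emph{Kallenberg's criterion} (Resnick, 1987, Proposition 3.22). Point processes on $[0,\infty)$ converge in distribution to a homogeneous Poisson process if their mean counts and void probabilities converge to those of that process on every finite union of bounded intervals.
\end{itemize}
Assumption 1 is in force until the proof of Proposition \ref{prop:dep}. The letter $K$ denotes a constant that may change from line to line.

\begin{lemma}\label{lem:lower}
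Let $v_i=u_i-u_i'$, where $(u_i')$ is a copy of $(u_i)$ independent of the data. There is a $c>0$, depending only on the law of $u_1$, such that for all $n$ and $z>0$,
\begin{align}
\Pb\Big(\Big|\sum_iA_iu_i\Big|\ge z/\sqrt8\Big)&\ge\frac1{24}\,\Pb\Big(\sum_iA_i^2v_i^2\ge z^2\Big),\label{eq:low1}\\
\Pb\Big(\Big|\sum_iA_iu_i\Big|\ge cz\Big)&\ge c\,\Pb(V_n\ge z^2).\label{eq:low2}
\end{align}
\end{lemma}

\begin{proof}
Given $\mathbf x$ and the $|v_i|$, the variable $\sum_iA_iv_i$ is a sum with independent symmetric signs. Its second moment is $\sum_iA_i^2v_i^2$, and its fourth moment is at most three times the square of this. By the Paley--Zygmund inequality, $(\sum_iA_iv_i)^2\ge\frac12\sum_iA_i^2v_i^2$ with conditional probability at least $1/12$. Since $\Pb(|\sum_iA_iv_i|\ge2t)\le2\Pb(|\sum_iA_iu_i|\ge t)$, we get (\ref{eq:low1}).

Choose $\delta>0$ with $b=\Pb(|v_1|>\delta)>0$. Given $\mathbf x$ with $V_n>0$, the variable $V_n^{-1}\sum_iA_i^2\one\{|v_i|>\delta\}$ lies in $[0,1]$ and has mean $b$. It is therefore at least $b/2$ with probability at least $b/2$, and then $\sum_iA_i^2v_i^2\ge\delta^2bV_n/2$. Now (\ref{eq:low2}) follows from (\ref{eq:low1}).
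\end{proof}

\begin{lemma}\label{lem:count}
Let $H,H'\subset\mathbb R^2$ be symmetric measurable sets. Write $H_{ij}$ for the event $\{(x_i,x_j)\in H\}$, and similarly for $H'$. Put $h=\Pb(H_{12})>0$, $\lambda=Nh$ and $\tau=\Pb(H_{12}\cap H_{13})$.
\begin{enumerate}[(a)]
\item $\Pb(H_{12}\cap H_{13}\cap H'_{23})\le h\,\Pb(H'_{12})^{1/2}$.
\item $\tau\le2\Pb(H_{12}\cap H_{13}\cap E)$, where $E=\{x_2,x_3\ge x_1\}\cup\{x_2,x_3<x_1\}$.
\item $\Pb(\bigcup_{j<i}H_{ij})\ge\lambda^2/\{\lambda+\lambda^2+(2N)^{3/2}\tau\}$.
\item If $H=\{|x-x'|\le r\}$, then $\tau\le2h^{3/2}$ and $\Pb(\bigcup_{j<i}H_{ij})\ge\lambda/\{4(1+\lambda)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the Loomis--Whitney inequality. Put $m(x)=\Pb\{(x,x_1)\in H\}$. Two applications of Cauchy--Schwarz bound the left side by
\[
\E\big[\one_{H'_{23}}\{m(x_2)m(x_3)\}^{1/2}\big]\le\Pb(H'_{12})^{1/2}h.
\]

(b) Split $m=m_++m_-$ according to whether the partner of $x$ is at least $x$ or below $x$. Then $\tau=\E m(x_1)^2\le2\E\{m_+(x_1)^2+m_-(x_1)^2\}$, which is the claim.

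(c) The number $X$ of pairs in $H$ has $\E X=\lambda$ and $\E X^2\le\lambda+\lambda^2+n(n-1)(n-2)\tau$. Use $\Pb(X>0)\ge(\E X)^2/\E X^2$ and $n(n-1)(n-2)\le(2N)^{3/2}$.

(d) Here $H_{12}\cap H_{13}\cap E\subset H_{23}$, so (a) and (b) give the bound on $\tau$. Then $(2N)^{3/2}\tau\le2(2\lambda)^{3/2}\le3(\lambda+\lambda^2)$, and (c) applies.
\end{proof}

\begin{lemma}\label{lem:close}
Let Assumption 3 hold, with $\E|u_1|^q<\infty$, $1<q\le2$ and $0\le\kappa<1-1/q$. For $r_0\le1$ put
\[
\eta(r_0)=\sup_{0<r\le r_0}\frac{\omega(r)C(r)^{1-\kappa/2}}r,\qquad
Q_n=\sum_{j<i}a_{ij}\Delta u_{ij}\one\{|\Delta x_{ij}|\le r_0\}.
\]
For each $\delta\in(0,1)$ there is a $K_\delta$, free of $n$ and $r_0$, such that $\Pb\{|Q_n|>K_\delta\eta(r_0)n^{2-\kappa}\}\le2\delta$.
\end{lemma}

\begin{proof}
We may assume $\eta(r_0)<\infty$. Since $F$ is continuous, so is $C$, and $U_{ij}=C(|\Delta x_{ij}|)$ is uniform on $(0,1)$. For $0<t<1$ the event $\{U_{ij}\le t\}$ has the form $\{|\Delta x_{ij}|\le r\}$. Lemma \ref{lem:count}(d) thus gives $\Pb(U_{12}\le t,U_{13}\le t)\le2t^{3/2}$, which is trivially true for $t\ge1$ as well.

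Let $t_k=2^k\delta/n^2$ and $d_{ik}=\#\{j\ne i:U_{ij}\le t_k\}$. Then
\[
\E\sum_id_{ik}\le2^k,\qquad \E\sum_id_{ik}^2\le n^2t_k+2n^3t_k^{3/2}\le3\cdot2^{3k/2}.
\]
H\"older's inequality, applied to $d^q=d^{2-q}(d^2)^{q-1}$, yields $\E\sum_id_{ik}^q\le3\cdot2^{k(q+1)/2}$.

Outside an event of probability at most $\delta$, every $U_{ij}$ with $i\neq j$ exceeds $t_0$. In that case $Q_n=\sum_iA_i'u_i$, where $A_i'=\sum_ja_{ij}\one\{|\Delta x_{ij}|\le r_0,\ U_{ij}>t_0\}$. The terms of $A'_i$ satisfy $|a_{ij}|\le\eta(r_0)U_{ij}^{-(1-\kappa/2)}$, so
\[
|A_i'|\le\eta(r_0)\sum_{k\ge1}t_{k-1}^{-(1-\kappa/2)}d_{ik}.
\]
By Minkowski's inequality,
\[
\Big(\E\sum_i|A_i'|^q\Big)^{1/q}\le\frac6\delta\,\eta(r_0)\,n^{2-\kappa}\sum_{k\ge1}2^{-k(1-1/q-\kappa)/2},
\]
and the series converges. Apply the von Bahr--Esseen inequality given $\mathbf x$, and then Markov's inequality.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:rate}.}

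\emph{Sufficiency.} Fix $r_0\le1$ and let $A_i''=\sum_ja_{ij}\one\{|\Delta x_{ij}|>r_0\}$. Since $|a_{ij}|\le\omega(1)/r_0$ when $r_0<|\Delta x_{ij}|\le1$, we have $\E|A_i''|^q=O(n^q)$. The von Bahr--Esseen inequality gives
\[
\sum_iA_i''u_i=O_p(n^{1+1/q})=o_p(n^{2-\kappa}).
\]
Now $ND_n=Q_n+\sum_iA_i''u_i$. Lemma \ref{lem:close} gives the $O_p$ statement when some $\eta(r_0)$ is finite. It gives the $o_p$ statement when $\eta(r_0)\to0$ as $r_0\downarrow0$.

\emph{Necessity.} This part uses no moment assumption. Suppose that $r_k\downarrow0$ and
\[
\eta_k:=\omega(r_k)C(r_k)^{1-\kappa/2}/r_k\to\eta_\infty\in(0,\infty].
\]
Take $n_k=\lceil C(r_k)^{-1/2}\rceil$, which tends to infinity. Then $\omega(r_k)/r_k\sim\eta_kn_k^{2-\kappa}\to\infty$. In Lemma \ref{lem:count}(d) with $r=r_k$ and $n=n_k$, we have $\lambda\to1/2$. So for large $k$, with probability at least $1/13$, some pair has $0<|\Delta x_{ij}|\le r_k$. For such a pair, Lemma \ref{lem:triple} and Assumption 4 give, for large $k$,
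\[
V_{n_k}^{1/2}\ge|a_{ij}|\ge\frac{\omega(r_k)}{K_0r_k}-1\ge\frac{\eta_kn_k^{2-\kappa}}{2K_0}.
\]
By (\ref{eq:D}) and (\ref{eq:low2}), $\Pb(n_k^\kappa|D_{n_k}|\ge c\eta_k/K_0)\ge c/13$. Hence $n^\kappa D_n$ is not $o_p(1)$. If $\eta_\infty=\infty$, it is not $O_p(1)$ either. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:cons}.}

Necessity is the case $\kappa=0$ of the preceding argument, since $\bar w_n\to\mu_w\in(0,\infty)$.

For sufficiency we may take $q\le2$. The quantity $\bar w_n$ is almost surely eventually larger than a fixed positive constant. Split
\[
\hat\beta_1-\beta_1=(N\bar w_n)^{-1}\sum_{j<i}a_{ij}\Delta u_{ij}
\]
according to whether $|\Delta x_{ij}|$ lies in $(0,r_0]$, $(r_0,R]$ or $(R,\infty)$. Fix $\delta\in(0,1)$.

By (\ref{eq:crit}) and Lemma \ref{lem:close} with $\kappa=0$, we can choose $r_0$ so that $\Pb(|Q_n|>\delta n^2)\le2\delta$ for all $n$. This controls the first part. The second part is $\bar w_n^{-1}$ times a $U$-statistic with an integrable centred kernel, so it tends to zero. The absolute value of the third part is at most $R^{-1}\sum w_{ij}|\Delta u_{ij}|/\sum w_{ij}$, whose conditional mean given $\mathbf x$ is $\E|\Delta u_{12}|/R$. Let $n\to\infty$, then $R\to\infty$ and $\delta\to0$. $\blacksquare$

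\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:cons}.}

(a) Take an interval of finite length $L$ and probability at least $1/2$. Divide it into $m=\lceil L/r\rceil$ pieces of length at most $r$. By Cauchy--Schwarz, $x_1$ and $x_2$ fall in the same piece with probability at least $1/(4m)$. So $\liminf_{r\downarrow0}C(r)/r>0$ and (\ref{eq:crit}) fails. Assumption 4 holds with $K_0=\omega(1)/\omega(0+)$.

(b) The density of $\Delta x_{12}$ is at most $\int f^2$, so $C(r)=O(r)$.

(c) If $\omega(r)=O(r)$, then (\ref{eq:crit}) holds because $C(0+)=0$. Otherwise choose $1\ge r_k\downarrow0$ with $\omega(r_k)/r_k\ge4^k$. Let $F$ be the mixture of the laws $U(0,r_k)$ with weights $2^{-k}$, $k\ge1$. Then $C(r_k)\ge4^{-k}$, so (\ref{eq:crit}) fails, while $0<\mu_w\le\omega(1)$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:normal}.}

Write $G(T)=\Pb(|a_{12}|>T)$. If $\ell<\infty$, integration of the tail gives
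\begin{equation}\label{eq:trunc}
\E[a_{12}^2\one\{|a_{12}|\le T\}]=O(T^{2/3}),\qquad
\E[|a_{12}|\one\{|a_{12}|>T\}]=O(T^{-1/3}),
\end{equation}
with $o$ in place of $O$ if $\ell=0$. Also, $\E g(x_1)^2>0$ whenever $\ell<\infty$, because $\mu_w>0$ implies
\[
2\E[g(x_1)\arctan x_1]=\E[a_{12}(\arctan x_1-\arctan x_2)]>0.
\]

\emph{Step 1: sufficiency in (a).} Take $T=Ln^{3/2}$ with $L\ge1$. The probability that some $|a_{ij}|$ exceeds $T$ is at most $KL^{-4/3}$. By (\ref{eq:trunc}), $\E\sum_{j<i}a_{ij}^2\one\{|a_{ij}|\le T\}\le KL^{2/3}n^3$. Hence $\sum_{j<i}a_{ij}^2=O_p(n^3)$. As $\mu_p<\infty$, (\ref{eq:V}) gives $V_n=O_p(n^3)$. The claim follows from $\E(nD_n^2\mid\mathbf x)=n\sigma_u^2V_n/N^2$.

\emph{Step 2: sufficiency in (b).} Let $\ell=0$ and $T=n^{3/2}$. With probability tending to one, no $|a_{ij}|$ exceeds $T$. By (\ref{eq:trunc}), $\sum_{j<i}a_{ij}^2=o_p(n^3)$. So (\ref{eq:V}) and the strong law give $n^{-3}V_n\pto\mu_p/3$.

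Let $g_T$ be defined as $g$, with $a\one\{|a|\le T\}$ in place of $a$. When no $|a_{ij}|$ exceeds $T$,
\[
A_i-(n-1)g(x_i)=\sum_{j\ne i}\big[a_{ij}\one\{|a_{ij}|\le T\}-g_T(x_i)\big]+(n-1)\{g_T(x_i)-g(x_i)\}.
\]
Regard the two terms on the right as vectors indexed by $i$. Given $x_i$, the summands of the first are independent and centred. Its squared Euclidean norm therefore has mean at most $n^2o(T^{2/3})=o(n^3)$. The norm of the second is at most $n\sum_i|g_T(x_i)-g(x_i)|$, which has mean at most $n^2o(T^{-1/3})=o(n^{3/2})$. Thus
\begin{equation}\label{eq:proj}
\frac1n\sum_i\Big\{\frac{A_i}{n-1}-g(x_i)\Big\}^2\pto0.
\end{equation}
It follows that $n^{-1}\sum_ig(x_i)^2\pto\mu_p/3$, and so $\E g(x_1)^2=\mu_p/3$. Equation (\ref{eq:proj}) and Chebyshev's inequality given $\mathbf x$ yield the expansion in (\ref{eq:linear}). The classical central limit theorem gives the limit.

\emph{Step 3: necessity of $\mu_p<\infty$.} From now on assume $\sqrt nD_n=O_p(1)$. By (\ref{eq:low2}), $V_n=O_p(n^3)$. Lemma \ref{lem:triple} and the strong law give $\liminf n^{-3}V_n\ge\mu_p/3$ almost surely. Hence $\mu_p<\infty$.

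\emph{Step 4: large coefficients do not cluster.} Let $H=\{|a|>T\}$. Suppose that $H_{12}$ and $H_{13}$ occur, and that $x_2$, $x_3$ are on the same side of $x_1$. Exchanging the labels 2 and 3 if needed, assume that $x_2$ is the middle point. There are two cases.
\begin{itemize}
\item If $w_{23}\le w_{13}/2$, then (\ref{eq:p}) gives $p_{123}\ge|a_{12}||a_{13}|/2>T^2/2$.
\item If $w_{23}>w_{13}/2$, then $0<|\Delta x_{23}|\le|\Delta x_{13}|$ gives $|a_{23}|>|a_{13}|/2>T/2$.
\end{itemize}
Both conclusions are symmetric in the labels 2 and 3. By Lemma \ref{lem:count}(a) and (b),
\begin{equation}\label{eq:tau}
\tau\le2\Pb(p_{123}>T^2/2)+2G(T)G(T/2)^{1/2}.
\end{equation}

\emph{Step 5: choice of levels.} Suppose $\ell>0$ and fix $\ell'\in(0,\ell)$. We claim that there are $T_k\to\infty$ with
\begin{equation}\label{eq:levels}
T_k^{4/3}G(T_k)\ge\ell',\qquad G(T_k/2)\le4G(T_k).
\end{equation}
Start from any $T$ with $T^{4/3}G(T)\ge\ell'$. Let $m\ge0$ be the least integer with $G(2^{-m-1}T)\le4G(2^{-m}T)$. It exists because $G(T)>0$ and $G\le1$. For $T'=2^{-m}T$ we have $G(T')\ge4^mG(T)$, so $T'$ satisfies both inequalities in (\ref{eq:levels}). Moreover,
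\[
T'^2\ge T'^2G(T')\ge T^2G(T)\ge\ell'T^{2/3}.
\]
Since $T$ can be arbitrarily large, so can $T'$.

\emph{Step 6: necessity of the conditions on $\ell$.} Fix $L>0$. Put $\theta=\ell'L^{-4/3}/2$ and $n_k=\lfloor(T_k/L)^{2/3}\rfloor$. Apply Lemma \ref{lem:count}(c) with $n=n_k$ and $H=\{|a|>T_k\}$. By (\ref{eq:levels}), $\liminf_k\lambda\ge\theta$. Since $\mu_p<\infty$,
\[
n_k^3\,\Pb(p_{123}>T_k^2/2)\le L^{-2}T_k^2\,\Pb(p_{123}>T_k^2/2)\to0.
\]
So (\ref{eq:tau}) and (\ref{eq:levels}) give
\[
(2N)^{3/2}\tau\le o(1)+4(2\lambda)^{3/2}\le o(1)+6(\lambda+\lambda^2).
\]
The probability that some $|a_{ij}|$ exceeds $T_k\ge Ln_k^{3/2}$ therefore has lower limit at least $\theta/\{7(1+\theta)\}$. Lemma \ref{lem:triple} and (\ref{eq:low2}) now give
\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}\Pb(\sqrt n|D_n|\ge2cL)\ge\frac{c\,\theta}{7(1+\theta)}.
\end{equation}
If $\ell=\infty$, let $\ell'\to\infty$. The left side is then at least $c/7$ for every $L$, which contradicts $\sqrt nD_n=O_p(1)$. So $\ell<\infty$.

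If $\ell>0$ and $\sqrt nD_n\dto Y$, then (\ref{eq:tail}) and the portmanteau theorem give $\liminf_{t\to\infty}t^{4/3}\Pb(|Y|\ge t)>0$. No normal law has this property. A normal limit thus forces $\ell=0$.

\emph{Step 7: necessity of $\sigma_u^2<\infty$.} We now know that $\E|a_{12}|<\infty$. So $A_1/n\to g(x_1)$ almost surely, by the strong law given $x_1$. By (\ref{eq:low1}), $n^{-3}\sum_iA_i^2v_i^2=O_p(1)$. For every $M>0$ this quantity is at least
\[
\frac1n\sum_i\min(n^{-2}A_i^2v_i^2,M).
\]
By exchangeability and bounded convergence, the $L^1$ distance of this average from $n^{-1}\sum_i\min\{g(x_i)^2v_i^2,M\}$ tends to zero. It therefore converges in probability to $\E\min\{g(x_1)^2v_1^2,M\}$. These limits must be bounded in $M$, so $\E g(x_1)^2\,\E v_1^2<\infty$. Since $\E g(x_1)^2>0$, we get $\E v_1^2<\infty$, and hence $\sigma_u^2<\infty$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:quarter}.}

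The density $t\mapsto\int f(x)f(x+t)dx$ of $\Delta x_{12}$ is continuous and attains its maximum $f_2>0$ at zero.

Suppose that $\omega(r)\le\varepsilon r^{1/4}$ for all small $r$. Then $G(T)\le C\{(\varepsilon/T)^{4/3}\}+O(T^{-2})$, so $\ell\le2f_2\varepsilon^{4/3}$. Also, $\E(|a_{12}|\one\{|\Delta x_{12}|\le1\}\mid x_1)$ is bounded, because $f$ is bounded and $r^{-3/4}$ is integrable at zero. Hence $\mu_p\le3\E[\{\E(|a_{12}|\mid x_1)\}^2]<\infty$.

Conversely, let $\omega(r)>0$ and $T=\omega(r)/(3r)$. Then $|a_{12}|>T$ whenever $r\le|\Delta x_{12}|\le2r$. For small $r$ this event has probability at least $f_2r$, so
\[
T^{4/3}G(T)\ge f_2\{\omega(r)r^{-1/4}/3\}^{4/3}.
\]
Along any sequence $r\downarrow0$ on which $\omega(r)r^{-1/4}$ stays away from zero, $T\to\infty$. So $\ell<\infty$ forces $\omega(r)=O(r^{1/4})$, and $\ell=0$ forces $\omega(r)=o(r^{1/4})$. Now apply Proposition \ref{prop:normal}. $\blacksquare$

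\begin{lemma}\label{lem:stable}
Let $F$ have a bounded density, $3/4\le s\le1$ and $\alpha=1/s$. Let $\psi$ be odd with $\E\psi(\Delta u_{12})^2<\infty$, and put
\[
Y_n=n^{-2s}\sum_{j<i}\sgn(\Delta x_{ij})|\Delta x_{ij}|^{-s}\psi(\Delta u_{ij}).
\]
Let $S_\psi$ have characteristic function $\exp(-f_2k_\alpha\E|\psi(\Delta u_{12})|^\alpha|t|^\alpha)$. If $s>3/4$, then $Y_n\dto S_\psi$. If $s=3/4$ and $\psi(e)=e$, then $Y_n\dto S_\psi+Z$, with $Z$ as in Proposition \ref{prop:stable} and independent of $S_\psi$.
\end{lemma}

\begin{proof}
Fix $M>0$ and call a pair close if $|\Delta x_{ij}|\le M/n^2$. Let $Y_n'$ be the part of $Y_n$ that comes from close pairs.

For a finite union $B\subset[0,\infty)$ of bounded intervals, $N\Pb(n^2|\Delta x_{12}|\in B)\to f_2|B|$. The probability that both $n^2|\Delta x_{12}|$ and $n^2|\Delta x_{13}|$ lie in $B$ is $O(n^{-4})$. By the Poisson limit theorem and Kallenberg's criterion, the points $n^2|\Delta x_{ij}|$, $j<i$, converge to a Poisson process of rate $f_2$. The same bound shows that, with probability tending to one, no two close pairs share an index.

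On that event, the characteristic function of $Y_n'$ given $\mathbf x$ is the product of $\chi\{t(n^2|\Delta x_{ij}|)^{-s}\}$ over the close pairs. Here $\chi$ is the characteristic function of $\psi(\Delta u_{12})$, which is real and even. This product is a bounded functional of the points, almost surely continuous at the limit process. Therefore
\begin{equation}\label{eq:cf}
\E e^{\mathrm itY_n'}\to\exp\Big[-f_2\int_0^M\{1-\chi(tz^{-s})\}\,dz\Big].
\end{equation}
As $M\to\infty$, the right side tends to $\E e^{\mathrm itS_\psi}$, by Fubini's theorem and a change of scale.

The kernel restricted to the other pairs is centred and square integrable. Its Hoeffding decomposition gives $Y_n-Y_n'=L_n+R_n$, where
\[
L_n=\frac{n-1}{n^{2s}}\sum_ig_n(x_i)\psi_1(u_i),\qquad
g_n(x)=\int_{|x-x'|>M/n^2}\frac{\sgn(x-x')}{|x-x'|^s}f(x')\,dx',
\]
and $\psi_1(u)=\E\psi(u-u_2)$. The terms of $R_n$ are orthogonal, so
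\[
\E R_n^2\le Kn^{2-4s}\int_{M/n^2}^\infty r^{-2s}dr\le KM^{1-2s},
\]
with $K$ free of $n$ and $M$. Since $f$ is bounded, $\sup|g_n|=O(\log n)$. So $\E L_n^2=O(n^{3-4s}\log^2n)$, which tends to zero if $s>3/4$.

If $s=3/4$ and $\psi(e)=e$, then $g_n$ converges uniformly to the bounded function $g$. Let $J$ be the set of indices that belong to close pairs. As $\E|J|=O(1)$,
\[
L_n=n^{-1/2}\sum_{i\notin J}g(x_i)u_i+o_p(1).
\]
Given $\mathbf x$, this sum is independent of $Y_n'$. By Lindeberg's theorem, its conditional characteristic function tends in probability to that of $Z$. So $\E e^{\mathrm it(Y_n'+L_n)}$ converges to the limit in (\ref{eq:cf}) multiplied by $\E e^{\mathrm itZ}$.

In both cases $|\E e^{\mathrm itY_n}-\E e^{\mathrm it(Y_n'+L_n)}|\le K|t|M^{1/2-s}$. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:stable}.}

Apply Lemma \ref{lem:stable} with $s=1-\gamma$ and $\psi(e)=e$. We have $n^{2\gamma}D_n=(n^2/N)Y_n$, with $n^2/N\to2$ and $\bar w_n\to\mu_w$. $\blacksquare$

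\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:euclid}.}

The strong law gives $\bar w_n\to\E w_+\in(0,\infty)$. The quantity $\bar w_n(\hat\beta_1-\beta_1)$ is a $U$-statistic. With $d=\Delta x_{12}$ and $e=\Delta u_{12}$, its kernel is
\[
\frac{w_+e}{d}=\frac{|e|e}{d}+\frac{(w_+-|e|)e}{d}.
\]
Apply Lemma \ref{lem:stable} with $s=1$ and $\psi(e)=|e|e$. The $U$-statistic of the first term converges to $2S_\psi$, which is Cauchy with scale $2f_2k_1\E e^2=2\pi f_2\sigma_u^2$.

By the triangle inequality in the plane, $|w_+-|e||\le(1+\beta_1^2)^{1/2}|d|$. So the second term is integrable, and its $U$-statistic converges to its mean. The pairs $(d,e)$ and $(d,-e)$ have the same law, and $w_+^2-w_-^2=4\beta_1de$. The mean is therefore
\[
\frac12\E\frac{(w_+-w_-)e}{d}=2\beta_1\E\frac{e^2}{w_++w_-}.
\]
Slutsky's theorem gives the result. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:dep}.}

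We begin with a known form of the ergodic theorem for $U$-statistics (cf.\ Borovkova et al., 1999). Let $k$ be a function of $m$ variables that is $F^m$-almost everywhere continuous. Suppose its values at $m$-tuples of observations with distinct indices are uniformly integrable. Then $k\in L^1(F^m)$, and its average over these tuples converges in $L^1$ to $\int k\,dF^m$.

Indeed, by ergodicity the $m$-fold product of the empirical distribution converges weakly to $F^m$, almost surely. This proves the claim for bounded $k$, since tuples with a repeated index form a fraction $O(1/n)$. Applying this to $\min(|k|,M)$ shows that $k\in L^1(F^m)$. Truncation and uniform integrability give the general case.

The function $\omega$ has countably many discontinuities and $F$ is continuous. So the result applies to $p$, and to $a(x,x')\varphi(x)$ for bounded continuous $\varphi$. It also applies to $\one\{|a|>T\}$ for all but countably many $T$. By (ii), the numbers $\mu_p$ and $\ell$ computed from independent draws from $F$ therefore satisfy $\mu_p<\infty$ and $\ell=0$. Step 2 of the proof of Proposition \ref{prop:normal} gives $\mu_p=3\|g\|^2$, where $\|\cdot\|$ is the norm of $L^2(F)$.

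The bound $\sum_{j<i}a_{ij}^2=o_p(n^3)$ in that step used only the tails of the individual $a_{ij}$, so it holds here too. By (\ref{eq:V}), $n^{-3}V_n\pto\|g\|^2$. Expanding the square, we obtain
\[
\frac1n\sum_i\Big\{\frac{A_i}{n-1}-\varphi(x_i)\Big\}^2\pto\|g\|^2-2\int g\varphi\,dF+\|\varphi\|^2=\|g-\varphi\|^2.
\]
By ergodicity, $n^{-1}\sum_i\{g(x_i)-\varphi(x_i)\}^2$ has the same limit. Bounded continuous functions are dense in $L^2(F)$, so (\ref{eq:proj}) holds.

Finally, consider $\sqrt nD_n-2n^{-1/2}\sum_ig(x_i)u_i$. Its second moment given $\mathbf x$ is at most four times the product of the eigenvalue in (i) and the left side of (\ref{eq:proj}). This product is $o_p(1)$. $\blacksquare$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Adams, D. R. and V. Ya. Eiderman (2012). Singular operators with antisymmetric kernels, related capacities, and Wolff potentials. \emph{International Mathematics Research Notices}. arXiv:1012.2877.

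Bentkus, V., B.-Y. Jing, and W. Zhou (2009). On normal approximations to $U$-statistics. \emph{Annals of Probability} 37, 2174--2199.

Borovkova, S., R. Burton, and H. Dehling (1999). Consistency of the Takens estimator for the correlation dimension. \emph{Annals of Applied Probability} 9, 376--390.

Chan, F. and L. M\'aty\'as (2024). Estimation with pairwise observations. arXiv:2401.11229.

Dabrowski, A. R., H. G. Dehling, T. Mikosch, and O. Sharipov (2002). Poisson limits for $U$-statistics. \emph{Stochastic Processes and their Applications} 99, 137--157.

Durbin, J. (1954). Errors in variables. \emph{Review of the International Statistical Institute} 22, 23--32.

Gin\'e, E. and J. Zinn (1992). Marcinkiewicz type laws of large numbers and convergence of moments for $U$-statistics. In \emph{Probability in Banach Spaces 8}, 273--291. Birkh\"auser.

Hoeffding, W. (1961). The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

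Koroljuk, V. S. and Yu. V. Borovskich (1994). \emph{Theory of $U$-Statistics}. Kluwer.

Melnikov, M. S. (1995). Analytic capacity: discrete approach and curvature of measure. \emph{Sbornik: Mathematics} 186, 827--846.

Olkin, I. and S. Yitzhaki (1992). Gini regression analysis. \emph{International Statistical Review} 60, 185--196.

Prat, L. (2004). Potential theory of signed Riesz kernels: capacity and Hausdorff measure. \emph{International Mathematics Research Notices} 2004(19), 937--981.

Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.

Scholz, F.-W. (1978). Weighted median regression estimates. \emph{Annals of Statistics} 6, 603--609.

Silverman, B. and T. Brown (1978). Short distances, flat triangles and Poisson limits. \emph{Journal of Applied Probability} 15, 815--825.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.

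\endgroup
\end{document}
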